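\documentclass[a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Gm}{\mathcal{G}_\mu}
\newcommand{\tb}{\widetilde\beta}
\newcommand{\tav}{\theta_{\rm av}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Stochastic ADMM with Fixed Mini-Batches for Nonconvex Penalized Quantile Regression: Convergence, a Sharp Penalty Threshold, and the Oracle Property}
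\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence results for the stochastic alternating direction method of multipliers (ADMM) on nonconvex problems rely on a smooth loss and on large batches or variance reduction. We show that these requirements can be dropped. For two-block problems in which both blocks are Lipschitz and weakly convex, plain stochastic linearized ADMM, with one sample per iteration, a fixed penalty, and the full multiplier step, attains an $O(K^{-1/2})$ bound on squared stationarity and infeasibility. This is the rate of the centralized stochastic subgradient method. The result covers the distributed stochastic smoothing ADMM of Liang and Wu for quantile regression with the minimax concave or smoothly clipped absolute deviation penalty. With $M$ workers, ADMM penalty $\varrho$, and weak-convexity modulus $\kappa$, that method approaches stationarity for the original check-loss objective almost surely when $M\varrho>2\kappa$, for any batch size and with smoothing that vanishes within a single loop. For every $\kappa<M\varrho<2\kappa$ it can fail with probability one. For streaming data in fixed dimension, we also prove an oracle property: the consensus iterate has the correct support in all but a vanishing fraction of rounds, and its average is asymptotically equivalent to pooled quantile regression on the true support.
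\end{abstract}

\noindent\textbf{Keywords:} Quantile regression; stochastic ADMM; distributed optimization; weak convexity; oracle property

\section{Introduction}\label{sec:introduction}
Sparse quantile regression combines the check loss \citep{koenker1978} with a penalty that selects variables. The smoothly clipped absolute deviation (SCAD) penalty \citep{fanli2001} and the minimax concave penalty (MCP) \citep{zhang2010} are used because they can estimate the nonzero coefficients as accurately as if the support were known \citep{wuliu2009}. The price is a nonconvex objective with two nonsmooth terms. When the observations are spread over many sites, stochastic ADMM \citep{ouyang2013,suzuki2013} is a natural solver, since each site processes only a few observations per round.

\citet{liangwu2026} developed this idea into the distributed stochastic smoothing ADMM (DSS-ADMM) and analyzed it for convex penalties and fixed smoothing. For MCP and SCAD they showed that the coordinator update is well defined when $M\varrho>\kappa$. Their stationarity theorem is conditional: it assumes bounded iterates, the existence of a Lyapunov function, and square-summable gradient errors. They expected a fixed mini-batch to reach only a neighborhood of stationarity. This leaves open whether the method works, at its intended cost per round, for the penalties that have the oracle property.

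The same gap exists in the general theory of nonconvex stochastic ADMM. To reach a Karush--Kuhn--Tucker (KKT) residual $\delta$, \citet{huangchen2018} use batches of order $\delta^{-2}$, and \citet{jin2025} let the batch grow adaptively to that order. \citet{huang2019} and \citet{bian2021} use variance reduction. All of these analyses require a smooth stochastic block. The closest single-sample result that we know is due to \citet{huang2025}. It gives $O(\delta^{-4})$ complexity for a smooth objective with polyhedral constraints, using a different algorithm with an averaged proximal center and a dual step of order $K^{-1/2}$.

With two nonsmooth blocks, even the deterministic theory is restrictive. \citet{yu2017} proposed a single-loop ADMM for nonconvex penalized quantile regression. \citet{mirzaeifard2024} obtained guarantees by coupling decreasing smoothing to a diverging ADMM penalty, and \citet{barber2020} assume restricted strong convexity. Recently, \citet{lin2026} proved convergence with exact gradients under a subtransversality condition, for sufficiently large fixed penalties.

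This paper has three main results.
\begin{enumerate}
\item Plain stochastic linearized ADMM finds a $\delta$-stationary point of a Lipschitz, weakly convex two-block problem in $O(\delta^{-4})$ single-sample iterations (Theorem~\ref{thm:rate}). Neither block needs to be smooth or convex, the matrix of the stochastic block is arbitrary, and no boundedness or error bound is assumed. The fixed penalty only has to exceed an explicit threshold.
\item For DSS-ADMM this threshold is $M\varrho>2\kappa$. Above it, consensus and stationarity for the unsmoothed objective hold almost surely in the limit (Theorem~\ref{thm:as}). The constant $2$ cannot be lowered (Proposition~\ref{prop:sharp}).
\item One pass of DSS-ADMM over heterogeneous data streams has the oracle property (Theorem~\ref{thm:oracle}), even if no single site can identify the coefficients.
\end{enumerate}

The main obstacle is that the multipliers need not converge, however small the primal step is (Remark~\ref{rem:multiplier}). The KKT residual at the iterates, on which the large-batch analyses are built, therefore cannot be used. We measure stationarity through the Moreau envelope, following \citet{davis2019}. Their argument does not apply directly, because ADMM evaluates the two blocks at different points and the resulting error is of first order in the infeasibility. We cancel this error by also comparing the iterates with their exponential moving average, whose infeasibility is much smaller. Such an average is part of the algorithm in \citet{zhangluo2020} and \citet{huang2025}. Here it appears only in the proof.

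Throughout, $\mathcal F_k$ is the history before sampling at round $k$ and $\E_k=\E[\,\cdot\mid\mathcal F_k]$. A function $\varphi$ is $\kappa$-weakly convex if $\varphi+\kappa\|\cdot\|^2/2$ is convex. The usual subdifferentials of such a function coincide and are written $\partial\varphi$, and a point is stationary if $\partial\varphi$ contains zero there. The letters $c$ and $C$ denote positive constants that may change between occurrences.

Section~\ref{sec:model} states the model and Section~\ref{sec:algorithm} the algorithm. Section~\ref{sec:theory} gives the convergence theory, Section~\ref{sec:oracle} the oracle property, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendices~\ref{app:convergence} and~\ref{app:oracle}.

\section{Distributed penalized quantile regression}\label{sec:model}
\subsection{Model}
Worker $m\in\{1,\ldots,M\}$ samples pairs $(x,y)\in\R^p\times\R$ from a distribution $\mathcal P_m$, with expectation $\E_m$ and $\E_m(\|x\|^2+|y|)<\infty$. For a finite data set, $\mathcal P_m$ is the local empirical distribution. Given positive weights $\alpha_m$ summing to one and the check loss $\rho_\tau(u)=u\{\tau-\ind(u<0)\}$, the objective is
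\begin{equation}\label{eq:target}
F(\theta)=\sum_{m=1}^M\alpha_mf_m(\theta)+P(\theta),\qquad f_m(\theta)=\E_m\rho_\tau(y-x^\T\theta).
\end{equation}
Here $P(\theta)=\sum_jp_{\ell,a}(|\theta_j|)$ has regularization level $\ell>0$, with $p_{\ell,a}(0)=0$ and, for $t>0$,
\[
p_{\ell,a}'(t)=(\ell-t/a)_+\quad(\text{MCP},\ a>1),\qquad
p_{\ell,a}'(t)=\min\Bigl\{\ell,\frac{(a\ell-t)_+}{a-1}\Bigr\}\quad(\text{SCAD},\ a>2).
\]
The weak-convexity modulus is $\kappa=1/a$ for MCP and $\kappa=1/(a-1)$ for SCAD. In both cases $\ell-\kappa t\le p_{\ell,a}'(t)\le\ell$.

\subsection{Smoothing the check loss}
For $\eps>0$, the Huber-smoothed check loss has derivative
\[
\psi_{\tau,\eps}(u)=\tau-\tfrac12+\tfrac12\max\{-1,\min\{1,u/\eps\}\}.
\]
We also allow $\eps=0$, with $\psi_{\tau,0}(u)=\tau-\ind(u<0)$. The smoothed loss is convex and lies between $\rho_\tau$ and $\rho_\tau+\eps/4$ \citep[Lemma~1]{liangwu2026}. Hence
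\begin{equation}\label{eq:epssub}
\rho_\tau(u')\ge\rho_\tau(u)+\psi_{\tau,\eps}(u)(u'-u)-\eps/4\qquad\text{for all }u,u'.
\end{equation}
We never use the Lipschitz constant of $\psi_{\tau,\eps}$. The smoothing can therefore decrease arbitrarily fast without restricting the step size.

\section{The DSS-ADMM algorithm}\label{sec:algorithm}
\subsection{Updates}
Start from $\theta_m^0=z^0=u_m^0=0$. At round $k$, independently of the past and of the other workers, worker $m$ draws a batch $\mathcal B_m^k$ of $b_m\ge1$ observations, each with law $\mathcal P_m$. The updates of \citet{liangwu2026}, with a deterministic smoothing schedule $\eps_k\ge0$, are
\begin{equation}\label{eq:dss}
\begin{aligned}
g_m^k&=-\frac{\alpha_m}{b_m}\sum_{i\in\mathcal B_m^k}x_i\,\psi_{\tau,\eps_k}(y_i-x_i^\T\theta_m^k),&
\theta_m^{k+1}&=\frac{\eta_{k+1}^{-1}\theta_m^k+\varrho(z^k-u_m^k)-g_m^k}{\eta_{k+1}^{-1}+\varrho},\\
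z^{k+1}&=\prox_{P/(M\varrho)}\Bigl(\frac1M\sum_{m}(\theta_m^{k+1}+u_m^k)\Bigr),&
u_m^{k+1}&=u_m^k+\theta_m^{k+1}-z^{k+1}.
\end{aligned}
\end{equation}

\subsection{Two-block formulation}
We analyze the general problem
\begin{equation}\label{eq:general}
\min_{\beta,z}\ f(\beta)+P(z)\quad\text{s.t.}\quad A_1\beta+A_2z=0.
\end{equation}
A consistent nonzero right-hand side can be removed by translation. Write $v=(\beta,z)$, $Av=A_1\beta+A_2z$, and $r^k=Av^k$. Stochastic linearized ADMM with penalty $\sigma$ and deterministic steps $\gamma_k>0$ is
\begin{equation}\label{eq:sadmm}
\begin{aligned}
\beta^{k+1}&=\beta^k-\gamma_k\{g^k+A_1^\T(\lambda^k+\sigma r^k)\},\\
z^{k+1}&=\arg\min_z\Bigl\{P(z)+\langle\lambda^k,A_2z\rangle+\frac\sigma2\|A_1\beta^{k+1}+A_2z\|^2\Bigr\},\\
\lambda^{k+1}&=\lambda^k+\sigma r^{k+1}.
\end{aligned}
\end{equation}

\begin{assumption}[Weakly convex setting]\label{ass:general}
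The matrix $A_2$ has full column rank. The functions $f$ and $P$ are bounded below, $G$-Lipschitz, and weakly convex with moduli $\kappa_1,\kappa_2\ge0$. The oracle satisfies $\E_k\|g^k\|^2\le G^2$ and, for all $\beta$,
\[
f(\beta)\ge f(\beta^k)+\langle\E_kg^k,\beta-\beta^k\rangle-\frac{\kappa_1}2\|\beta-\beta^k\|^2-\frac{\eps_k}4.
\]
The initial point satisfies $r^0=0$, $\lambda^0\in\range A_2$, and $-A_2^\T\lambda^0\in\partial P(z^0)$.
\end{assumption}

DSS-ADMM is the special case with $f(\beta)=\sum_m\alpha_mf_m(\theta_m)$ and
\begin{equation}\label{eq:dictionary}
\begin{gathered}
\beta=M^{-1/2}(\theta_m)_m,\qquad g^k=M^{1/2}(g_m^k)_m,\qquad \lambda^k=\sigma M^{-1/2}(u_m^k)_m,\\
A_1=I_{Mp},\qquad A_2=-M^{-1/2}(\mathbf 1_M\otimes I_p),\qquad \sigma=M\varrho,\qquad \gamma_k^{-1}=M(\eta_{k+1}^{-1}+\varrho).
\end{gathered}
\end{equation}
By \eqref{eq:epssub} and $|\psi_{\tau,\eps}|\le1$, it satisfies Assumption~\ref{ass:general} for every batch size, with $\kappa_1=0$, $\kappa_2=\kappa$, and $G^2=\max\{M\sum_m\alpha_m^2\E_m\|x\|^2,\ p\ell^2\}$.

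\section{Weakly convex convergence theory}\label{sec:theory}
Let $\W=\{\beta:A_1\beta\in\range A_2\}$, and let $\beta_\parallel$ be the orthogonal projection of $\beta$ onto $\W$. For $w\in\W$, define $Tw$ by $A_1w+A_2Tw=0$. Problem~\eqref{eq:general} is then the minimization of $F(w)=f(w)+P(Tw)$ over $\W$.

Put $Q(v)=\kappa_1\|\beta\|^2+\kappa_2\|z\|^2$. The map $A$ is injective on the subspace $\mathcal V=\{v:\beta_\parallel=0\}$, so the constants
\[
\sigma_*=2\max_{v\in\mathcal V,\ \|Av\|\le1}Q(v),\qquad
\nu_*=\max_{w\in\W,\ \|w\|\le1}Q(w,Tw),\qquad
H=\max\Bigl\{\|A_1\|,\max_{v\in\mathcal V,\ \|Av\|\le1}\|v\|\Bigr\}
\]
are finite. The function $F$ is $\nu_*$-weakly convex on $\W$. For $\mu>0$ with $\mu\nu_*<1$, the gradient of its Moreau envelope is
\[
\Gm(w)=\mu^{-1}\{w-\prox_{\mu F}(w)\},\qquad\text{and}\qquad \Gm(w)\in\partial F(w-\mu\Gm(w)).
\]
Thus $\|\Gm(w)\|\le\delta$ places $w$ within $\mu\delta$ of a point that has a subgradient of norm at most $\delta$. This is the standard notion of $\delta$-stationarity for weakly convex problems \citep{davis2019}.

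\begin{theorem}[Expected stationarity-feasibility convergence]\label{thm:rate}
Let Assumption~\ref{ass:general} hold and let $\sigma>\sigma_*$. Put $\nu=\nu_*(\sigma+\sigma_*)/(\sigma-\sigma_*)$, choose $\mu>0$ with $8\mu\nu\le1$, and suppose that
\begin{equation}\label{eq:steps}
\gamma_k\le\bar\gamma:=\min\Bigl\{\frac\mu{16},\ \frac{\sigma-\sigma_*}{8H^2(\sigma^2+\mu^{-2})}\Bigr\},\qquad
0\le\frac1{\gamma_{k+1}}-\frac1{\gamma_k}\le\frac1\mu .
\end{equation}
Let $\Delta=f(\beta^0)+P(z^0)-\inf f-\inf P$. Then, for every $K\ge1$,
\begin{equation}\label{eq:rate}
\sum_{k=0}^{K-1}\gamma_k\,\E\Bigl[\|\Gm(\beta_\parallel^k)\|^2+\frac{\sigma-\sigma_*}\mu\|r^k\|^2\Bigr]
\le12\Delta+CG^2\Bigl(\gamma_0+\sum_{k=0}^{K-1}\gamma_k^2\Bigr)+\frac4\mu\sum_{k=0}^{K-1}\gamma_k\eps_k,
\end{equation}
where $C$ depends only on $H$, $\sigma$, and $\mu$. In particular, if $\gamma_k=\bar\gamma/\sqrt K$ and $\eps_k=O(K^{-1/2})$, then
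\[
\frac1K\sum_{k=0}^{K-1}\E\bigl[\|\Gm(\beta_\parallel^k)\|^2+\|r^k\|^2\bigr]=O(K^{-1/2}).
\]
\end{theorem}

The resulting sample complexity is $O(\delta^{-4})$. This is the order for the centralized proximal stochastic subgradient method \citep{davis2019}. It is also the order of the dimension-free lower bound for smooth unconstrained problems with a bounded-variance oracle \citep{arjevani2023}. Steps $\gamma_k=(c_0+c_1\sqrt{k+1})^{-1}$ satisfying \eqref{eq:steps}, with $\eps_k=O(\gamma_k)$, give $O(\log K/\sqrt K)$ for the weighted average without a fixed horizon.

The threshold is explicit in the two standard applications. For a structured penalty $P(A_1\beta)$ we have $A_2=-I$ and $\sigma_*=2\kappa_2$, whatever $A_1$ and $\kappa_1$ are. If $P$ is convex, as in the graph-guided fused lasso, every $\sigma>0$ is admissible even for a nonconvex loss.

For DSS-ADMM, $\W$ is isometric to $\R^p$, the projection $\beta_\parallel^k$ corresponds to $\tav^k=M^{-1}\sum_m\theta_m^k$, and $F$ is the unsmoothed objective \eqref{eq:target}. Moreover,
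\[
H=1,\qquad\nu_*=\kappa,\qquad\sigma_*=2\kappa,\qquad\|r^k\|^2=\frac1M\sum_m\|\theta_m^k-z^k\|^2.
\]
Because $\Gm$ is $1/\mu$-Lipschitz (Lemma~\ref{lem:nonexp}), the same rate holds for $\Gm(z^k)$. The constants depend on $M$ only through $M\varrho$ and $G$, and no similarity between the sites is required.

\begin{theorem}[Almost sure convergence of DSS-ADMM]\label{thm:as}
Run \eqref{eq:dss} with any batch sizes and $M\varrho>2\kappa$. Suppose that $\gamma_k^{-1}$ is nondecreasing with bounded increments, $\sum_k\gamma_k^2<\infty$, and $\sum_k\gamma_k\eps_k<\infty$. Then, for every sufficiently small $\mu>0$, almost surely
\[
\max_m\|\theta_m^k-z^k\|\to0,\qquad\Gm(z^k)\to0,
\]
and every cluster point of $(z^k)$ is stationary for \eqref{eq:target}. For a finite data set, the distance from $z^k$ to the set of stationary points tends to zero almost surely, and $z^k$ converges if that set is finite.
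\end{theorem}

The condition $M\varrho>\kappa$, which makes the algorithm well defined, is not enough.

\begin{proposition}[Sharpness of the threshold]\label{prop:sharp}
Fix an MCP or SCAD penalty, $M\ge1$, and $\varrho$ with $\kappa<M\varrho<2\kappa$. There is a data set with $p=1$, $\tau=1/2$, and three observations per worker for which $F$ has a unique stationary point $\theta^\circ$ and the following holds. With $b_m=1$, any steps as in Theorem~\ref{thm:as}, and any $\eps_k\to0$, the probability that $z^k$ and all $\theta_m^k$ converge to $\theta^\circ$ is zero.
\end{proposition}

\begin{remark}[Persistent multiplier noise]\label{rem:multiplier}
Take the matrices in \eqref{eq:dictionary} with $M=2$ and $p=1$, and let $f=P=0$. Let the component $g_\perp^k$ of $g^k$ orthogonal to $\W$ be i.i.d.\ with mean zero and variance $s^2$. For a constant step with $c=\gamma\sigma\in(0,1)$, \eqref{eq:sadmm} gives
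\[
\lambda_\perp^{k+1}=(1-c)(2\lambda_\perp^k-\lambda_\perp^{k-1})-cg_\perp^k .
\]
This stable autoregression has stationary variance $s^2(2-c)/(4-3c)\ge s^2/2$. Hence $\liminf_k\E\|\nabla f(\beta^k)+A_1^\T\lambda^k\|^2\ge s^2/2$ for every such step. Small gradient noise is thus needed to make the KKT residual at the iterates small, although Theorem~\ref{thm:rate} shows that the primal iterates do not need it.
\end{remark}

\section{Oracle property for streaming data}\label{sec:oracle}
We now let every observation be used once. The dimension, the number of workers, the batch sizes, and the penalty are fixed.

\begin{assumption}[Sparse quantile model]\label{ass:stat}
All sampled observations are independent, and $\alpha_m=b_m/B$ with $B=\sum_mb_m$. Under $\mathcal P_m$, the covariate $x$ is bounded and $y=x^\T\theta^\star+e$ with $\Pr(e\le0\mid x)=\tau$. The conditional density $\pi_m(\cdot\mid x)$ of $e$ is bounded and Lipschitz, uniformly in $x$. With $J_m=\E_m[\pi_m(0\mid x)xx^\T]$, the matrix $J=\sum_m\alpha_mJ_m$ is positive definite. On the support $S$ of $\theta^\star$, $\min_{j\in S}|\theta_j^\star|>a\ell$.
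\end{assumption}

Covariate and error distributions may differ between sites, and each $J_m$ may be singular. No moment of $e$ is needed here, because $f_m$ can be replaced by the nonnegative function $\E_m\{\rho_\tau(y-x^\T\theta)-\rho_\tau(e)\}$. Put $\Omega=\sum_m\alpha_m\E_m[xx^\T]$ and $\widehat z^K=K^{-1}\sum_{k<K}z^k$. Index by $i=1,\ldots,N$ the $N=BK$ observations of the first $K$ rounds.

\begin{theorem}[Oracle property]\label{thm:oracle}
Let Assumption~\ref{ass:stat} hold. Run \eqref{eq:dss} with $M\varrho>2\kappa$, $\eps_k=O(\gamma_k)$, and $\gamma_k^{-1}=c_0+c_1(k+1)^\zeta$, where $c_0\ge M\varrho$, $c_1>0$, and $1/2<\zeta<1$. On the event $\mathcal E=\{z^k\to\theta^\star\}$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item the fraction of rounds $k<K$ in which the support of $z^k$ differs from $S$ is $O_P(K^{-\zeta/4})$;
\item $\widehat z^K_{S^c}=O_P(N^{-\zeta})$, and
\begin{equation}\label{eq:bahadur}
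\widehat z^K_S-\theta_S^\star=J_{SS}^{-1}\,\frac1N\sum_{i=1}^Nx_{i,S}\{\tau-\ind(e_i<0)\}+o_P(N^{-1/2}).
\end{equation}
\end{enumerate}
If $J-\kappa I$ is positive definite and $\ell$ is sufficiently small, then $\Pr(\mathcal E)=1$ and
\[
\sqrt N(\widehat z_S^K-\theta_S^\star)\ \Rightarrow\ \mathcal N\bigl(0,\ \tau(1-\tau)J_{SS}^{-1}\Omega_{SS}J_{SS}^{-1}\bigr).
\]
\end{theorem}

Orders in probability on $\mathcal E$ refer to the quantities multiplied by the indicator of $\mathcal E$. Equation~\eqref{eq:bahadur} is the Bahadur representation of unpenalized quantile regression fitted to all $N$ pooled observations with $S$ known. Its proof uses the averaging argument of \citet{polyak1992}. For nonsmooth versions of that argument for centralized methods, see \citet{duchi2021} and \citet{davis2024}.

\begin{remark}[Comparison with proximal stochastic gradient descent]
The step $\prox_{\gamma P}(z-\gamma g)$ returns zero in coordinate $j$ only if $g_j$ falls in a prescribed interval of length $2\ell$. Unless the gradient noise is confined to such an interval, that method selects a null variable with probability bounded away from zero in every round. Part~(i) shows that ADMM avoids this defect. Dual averaging has a stronger, finite-time identification property \citep{lee2012,duchi2021}, which rests on averaging the gradient noise away. The proof of~(i) does not require the multipliers to converge.
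\end{remark}

\section{Discussion and conclusion}\label{sec:conclusion}
For Lipschitz weakly convex problems, stochastic ADMM needs neither smoothness nor vanishing gradient error. A small primal step and a fixed penalty above $\sigma_*$ suffice. For distributed quantile regression with MCP or SCAD, this gives the tuning rule $M\varrho>2\kappa$, which does not depend on the data. Under the conditions of Theorem~\ref{thm:oracle}, distributing the data, using single observations, and not knowing the support cost nothing to first order.

Some questions remain. The boundary case $M\varrho=2\kappa$ is not decided. The Lipschitz assumption excludes indicator functions of constraint sets. Theorems~\ref{thm:rate} and~\ref{thm:as} concern stationarity rather than global optimality. Theorem~\ref{thm:oracle} is for fixed dimension, and we do not claim that the exponent in its part~(i) is optimal.

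\appendix
\section{Proofs for the convergence results}\label{app:convergence}
\subsection{Preliminary bounds}
\begin{lemma}\label{lem:nonexp}
If $\varphi$ is finite and $\kappa$-weakly convex and $\mu\kappa\le1/2$, then $I-\prox_{\mu\varphi}$ is nonexpansive.
\end{lemma}
\begin{proof}
Split the difference of two inputs as $z+u$, where $z$ is the difference of their proximal points. Weak convexity gives $\langle u,z\rangle\ge-\mu\kappa\|z\|^2$. Hence $\|z+u\|^2\ge\|u\|^2+(1-2\mu\kappa)\|z\|^2\ge\|u\|^2$.
\end{proof}

In the setting of Theorem~\ref{thm:rate}, put $\sigma_0=(\sigma+\sigma_*)/2$, $\omega=(\sigma-\sigma_*)/4$, and
\[
\Psi(v)=f(\beta)+P(z)+\frac{\sigma_0}4\|Av\|^2 .
\]
For any $v$, the vector $v-(\beta_\parallel,T\beta_\parallel)$ lies in $\mathcal V$ and has image $Av$. Therefore
\begin{equation}\label{eq:feas}
\|v-(\beta_\parallel,T\beta_\parallel)\|\le H\|Av\|,\qquad F(\beta_\parallel)\le\Psi(v)+2GH\|Av\|.
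\end{equation}
The same decomposition gives $\sqrt{Q(v)}\le\sqrt{\sigma_*/2}\,\|Av\|+\sqrt{\nu_*}\,\|\beta_\parallel\|$. Since $\nu_*=(1-\sigma_*/\sigma_0)\nu$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:Q}
Q(v)\le\frac{\sigma_0}2\|Av\|^2+\nu\|\beta_\parallel\|^2 .
\end{equation}
In particular, $\Psi(v)+\nu\|\beta_\parallel\|^2/2$ is convex and the $z$-subproblem is strongly convex.

Set $\lambda^{-1}=\lambda^0$ and $\gamma_{-1}=\gamma_0$. For every $k\ge0$ we have $\sigma r^k=\lambda^k-\lambda^{k-1}$ and
\[
\Lambda^k:=-A_2^\T\lambda^k\in\partial P(z^k),\qquad\|\Lambda^k\|\le G .
\]
Define
\[
d^k=A_1^\T\lambda^k,\qquad\tb^k=\beta^k+\gamma_{k-1}d^{k-1},\qquad\delta_k=\|\tb^k-\beta^k\|,
\]
\[
D_k(w)=\frac12\|\tb^k-w\|^2+\frac{\gamma_{k-1}}{2\sigma}\|\lambda^{k-1}\|^2 .
\]
Each multiplier $\lambda$ lies in $\range A$, so $\lambda=Av$ for some $v\in\mathcal V$ with $\|v\|\le H\|\lambda\|$. Then $\|\lambda\|^2=\langle A^\T\lambda,v\rangle$ gives $\|\lambda\|\le H\|A^\T\lambda\|$. Since \eqref{eq:steps} implies $\gamma_{k-1}\le2\gamma_k$, we obtain
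\begin{equation}\label{eq:lambda}
\gamma_{k-1}\|\lambda^{k-1}\|\le H(\delta_k+2G\gamma_k).
\end{equation}

\subsection{One-step inequality}
\begin{lemma}\label{lem:onestep}
For every $w\in\W$,
\begin{equation}\label{eq:onea}
\begin{aligned}
D_{k+1}(w)-D_k(w)\le{}&-\gamma_k\Bigl[\langle g^k,\beta^k-w\rangle+\langle\Lambda^k,z^k-Tw\rangle+\frac{\sigma-\omega}2\|r^k\|^2\Bigr]\\
&+\frac{\gamma_k^2}{\mu^2}\|\beta_\parallel^k-w\|^2-\frac{\delta_k^2}4+\gamma_k^2\|g^k\|^2 .
\end{aligned}
\end{equation}
If $w$ is $\mathcal F_k$-measurable, then
\begin{equation}\label{eq:oneb}
\begin{aligned}
\E_kD_{k+1}(w)-D_k(w)\le{}&-\gamma_k\{\Psi(v^k)-F(w)\}-\frac{\omega\gamma_k}2\|r^k\|^2\\
&+\frac{\gamma_k}{8\mu}\|\beta_\parallel^k-w\|^2-\frac{\delta_k^2}4+\gamma_k^2G^2+\frac{\gamma_k\eps_k}4 .
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
The first update gives $\tb^{k+1}=\beta^k-\gamma_k(g^k+d^k-d^{k-1})$, where $d^k-d^{k-1}=\sigma A_1^\T r^k$. Hence
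\begin{equation}\label{eq:move}
\tfrac12\|\tb^{k+1}-\beta^k\|^2\le\gamma_k^2\|g^k\|^2+\gamma_k^2\sigma^2H^2\|r^k\|^2 .
\end{equation}
Expanding both squares around $\beta^k$,
\begin{align*}
\tfrac12\|\tb^{k+1}-w\|^2-\tfrac12\|\tb^k-w\|^2={}&-\gamma_k\langle g^k+d^k,\beta^k-w\rangle-(\gamma_{k-1}-\gamma_k)\langle d^{k-1},\beta^k-w\rangle\\
&+\tfrac12\|\tb^{k+1}-\beta^k\|^2-\tfrac12\delta_k^2 .
\end{align*}
In the first term, use $\langle d^k,\beta^k-w\rangle=\langle\lambda^k,r^k\rangle+\langle\Lambda^k,z^k-Tw\rangle$ and
\[
\langle\lambda^k,r^k\rangle=\frac{\|\lambda^k\|^2-\|\lambda^{k-1}\|^2}{2\sigma}+\frac\sigma2\|r^k\|^2 .
\]
Because $0\le\gamma_{k-1}-\gamma_k\le\gamma_{k-1}\gamma_k/\mu$, the second term is at most
\[
\frac{\gamma_k}\mu\delta_k\|\beta^k-w\|\le\frac{\delta_k^2}4+\frac{\gamma_k^2}{\mu^2}\bigl(\|\beta_\parallel^k-w\|^2+H^2\|r^k\|^2\bigr).
\]
Now \eqref{eq:onea} follows from \eqref{eq:move}, $\gamma_k\le\gamma_{k-1}$, and $\gamma_kH^2(\sigma^2+\mu^{-2})\le\omega/2$.

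The two subgradient inequalities and \eqref{eq:Q}, applied to $v^k-(w,Tw)$, give
\[
\langle\E_kg^k,\beta^k-w\rangle+\langle\Lambda^k,z^k-Tw\rangle\ge\Psi(v^k)-F(w)-\frac{\sigma_0}2\|r^k\|^2-\frac\nu2\|\beta_\parallel^k-w\|^2-\frac{\eps_k}4 .
\]
Since $\sigma-\omega-\sigma_0=\omega$ and $\nu/2+\gamma_k/\mu^2\le1/(8\mu)$, this proves \eqref{eq:oneb}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}
Normalize $\inf f=\inf P=0$. Let $h_k=4\gamma_k/\mu\le1/4$, and define the moving average
\[
\bar v^0=v^0,\qquad\bar v^{k+1}=(1-h_k)\bar v^k+h_kv^k .
\]
Let $\bar w^k$ be the projection of its first block onto $\W$, and put
\[
\bar r^k=A\bar v^k,\qquad q_k=\|\beta_\parallel^k-\bar w^k\|,\qquad\Gamma_k=\Psi(v^k)-F(\bar w^k).
\]
The quantity $\Gamma_k$ has no definite sign. It will cancel among the first three steps.

\smallskip\noindent\emph{Step 1: comparison with the proximal point.}
Let $U_k=\min_{w\in\W}\{\mu F(w)+D_k(w)\}$. The minimizer is $\widehat w^k=\prox_{\mu F}(\tb_\parallel^k)$. With $s_k=\|\tb_\parallel^k-\widehat w^k\|$, comparison with $\bar w^k$ gives
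\[
F(\widehat w^k)\le F(\bar w^k)+\frac{q_k^2+\delta_k^2}\mu-\frac{s_k^2}{2\mu}.
\]
Also $\|\beta_\parallel^k-\widehat w^k\|^2\le2s_k^2+2\delta_k^2$ and $U_{k+1}-U_k\le D_{k+1}(\widehat w^k)-D_k(\widehat w^k)$. Apply \eqref{eq:oneb} at $\widehat w^k$. The coefficient of $\delta_k^2$ is $5\gamma_k/(4\mu)-1/4<0$, so
\begin{equation}\label{eq:step1}
\E_kU_{k+1}-U_k\le-\gamma_k\Gamma_k+\frac{\gamma_k}\mu\Bigl(q_k^2-\frac{s_k^2}4\Bigr)-\frac{\omega\gamma_k}2\|r^k\|^2+\gamma_k^2G^2+\frac{\gamma_k\eps_k}4 .
\end{equation}

\smallskip\noindent\emph{Step 2: comparison with the moving average.}
Since $\bar w^{k+1}=(1-h_k)\bar w^k+h_k\beta_\parallel^k$,
\[
\|\tb_\parallel^{k+1}-\bar w^{k+1}\|^2=(1-h_k)\|\tb_\parallel^{k+1}-\bar w^k\|^2+h_k\|\tb_\parallel^{k+1}-\beta_\parallel^k\|^2-h_k(1-h_k)q_k^2 .
\]
Consequently,
\[
D_{k+1}(\bar w^{k+1})\le D_{k+1}(\bar w^k)+\frac{h_k}2\|\tb^{k+1}-\beta^k\|^2-\frac{3\gamma_k}{2\mu}q_k^2 .
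\]
Combine this with \eqref{eq:move} and with \eqref{eq:oneb} at $\bar w^k$. The total coefficient of $\|r^k\|^2$ is nonpositive, and thus
\begin{equation}\label{eq:step2}
\E_kD_{k+1}(\bar w^{k+1})-D_k(\bar w^k)\le-\gamma_k\Gamma_k-\frac{11\gamma_k}{8\mu}q_k^2-\frac{\delta_k^2}4+2\gamma_k^2G^2+\frac{\gamma_k\eps_k}4 .
\end{equation}

\smallskip\noindent\emph{Step 3: the objective at the moving average.}
Convexity of $\Psi+\nu\|\beta_\parallel\|^2/2$ gives
\[
\Psi(\bar v^{k+1})\le(1-h_k)\Psi(\bar v^k)+h_k\Psi(v^k)+\frac{\nu h_k}2q_k^2 .
\]
Multiply by $\mu/2$ and apply \eqref{eq:feas} at $\bar v^k$ to obtain
\begin{equation}\label{eq:step3}
\frac\mu2\{\Psi(\bar v^{k+1})-\Psi(\bar v^k)\}\le2\gamma_k\Gamma_k+\frac{\gamma_k}{8\mu}q_k^2+4GH\gamma_k\|\bar r^k\| .
\end{equation}

\smallskip\noindent\emph{Step 4: infeasibility of the moving average.}
Put $t^k=\sigma\bar r^k-h_{k-1}\lambda^{k-1}$. From $\sigma r^k=\lambda^k-\lambda^{k-1}$,
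\[
t^{k+1}=(1-h_k)t^k+h_kh_{k-1}\bigl(h_k^{-1}-h_{k-1}^{-1}-1\bigr)\lambda^{k-1}.
\]
By \eqref{eq:steps}, $0\le h_k^{-1}-h_{k-1}^{-1}\le1/4$. It follows that
\[
\sigma h_k\|\bar r^k\|\le h_k\|t^k\|+h_kh_{k-1}\|\lambda^{k-1}\|\le\|t^k\|-\|t^{k+1}\|+2h_kh_{k-1}\|\lambda^{k-1}\| .
\]
Multiply by $GH\mu/\sigma$ and put $\chi=32H^2/(\sigma\mu)$. By \eqref{eq:lambda}, the last term becomes at most $\chi G\gamma_k(\delta_k+2G\gamma_k)$. Hence
\begin{equation}\label{eq:step4}
4GH\gamma_k\|\bar r^k\|\le\frac{GH\mu}\sigma\bigl(\|t^k\|-\|t^{k+1}\|\bigr)+\frac{\delta_k^2}8+2(\chi+\chi^2)G^2\gamma_k^2 .
\end{equation}

\smallskip\noindent\emph{Step 5: the Lyapunov function.}
Define
\[
\Phi_k=U_k+D_k(\bar w^k)+\frac\mu2\Psi(\bar v^k)+\frac{GH\mu}\sigma\|t^k\|\ \ge0 .
\]
Add \eqref{eq:step1}--\eqref{eq:step4}. The terms in $\Gamma_k$ cancel, and the coefficient of $q_k^2$ is $-\gamma_k/(4\mu)$. By Lemma~\ref{lem:nonexp}, $\mu\|\Gm(\beta_\parallel^k)\|\le s_k+\delta_k$, so
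\[
\frac{\mu\gamma_k}8\|\Gm(\beta_\parallel^k)\|^2\le\frac{\gamma_ks_k^2}{4\mu}+\frac{\delta_k^2}{64}.
\]
We conclude that
\begin{equation}\label{eq:descent}
\E_k\Phi_{k+1}\le\Phi_k-\frac{\mu\gamma_k}8\|\Gm(\beta_\parallel^k)\|^2-\frac{\omega\gamma_k}2\|r^k\|^2-\frac{\delta_k^2}{16}+3(1+\chi)^2G^2\gamma_k^2+\frac{\gamma_k\eps_k}2 .
\end{equation}
Since $\lambda^0\in\range A_2$, the argument before \eqref{eq:lambda} gives $\|\lambda^0\|\le HG$. Taking $w=\beta^0$ in $U_0$ then shows $\Phi_0\le3\mu\Delta/2+CG^2\gamma_0$. All iterates are square integrable, by induction. Take expectations in \eqref{eq:descent}, sum over $k<K$, and multiply by $8/\mu$ to obtain \eqref{eq:rate}.\qed

\subsection{Proof of Theorem~\ref{thm:as}}
We use a standard argument from stochastic approximation; compare \citet{bertsekas2000}.

\begin{lemma}\label{lem:seq}
Let $\gamma_k\to0$ and $\sum_k\gamma_k=\infty$. Suppose that $X_k\ge0$, $\sum_k\gamma_k\min\{X_k,X_k^2\}<\infty$, and $X_{k+1}\le X_k+C\gamma_k+Y_k$, where $\sum_kY_k$ converges. Then $X_k\to0$.
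\end{lemma}
\begin{proof}
Suppose $X_n\ge3c$ for infinitely many $n$. For large such $n$, we have $X_k\ge c$ whenever $k\le n$ and $C\sum_{j=k}^{n-1}\gamma_j\le c$. These windows move to infinity, and the sums of $\gamma_k$ over them tend to $c/C$. This contradicts summability.
\end{proof}

Choose $\mu$ so that $8\mu\nu\le1$ and $1/\mu$ bounds the increments of $\gamma_k^{-1}$. Then $\sum_k\gamma_k=\infty$, and \eqref{eq:steps} holds from some round on. Starting the moving average one round later, we have \eqref{eq:onea} and \eqref{eq:descent} for all large $k$. Summing expectations shows that, almost surely,
\begin{equation}\label{eq:summable}
\sum_k\bigl\{\gamma_k\|\Gm(\tav^k)\|^2+\gamma_k\|r^k\|^2+\delta_k^2+\gamma_k^2\|g^k\|^2\bigr\}<\infty .
\end{equation}
Put $g_\Sigma^k=\sum_mg_m^k$, so that $\|g_\Sigma^k\|\le\|g^k\|$. We have $\Lambda^k=\sigma M^{-1}\sum_mu_m^k$, and averaging \eqref{eq:dss} over the workers gives
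\begin{equation}\label{eq:avg}
\tav^{k+1}-\tav^k=-\gamma_k(g_\Sigma^k+2\Lambda^k-\Lambda^{k-1}),\qquad\sigma(\tav^k-z^k)=\Lambda^k-\Lambda^{k-1}.
\end{equation}
Thus $\|\tav^{k+1}-\tav^k\|\le4G\gamma_k+\gamma_k(\|g^k\|-\E_k\|g^k\|)$. The last terms are the increments of an $L^2$-bounded martingale. We now apply Lemma~\ref{lem:seq} three times.

First, $\Gm$ is Lipschitz, so the lemma gives $\Gm(\tav^k)\to0$.

Second, $\Lambda^{k+1}/\sigma=(I-\prox_{P/\sigma})(\tav^{k+1}+\Lambda^k/\sigma)$. Since $\sigma>2\kappa$, Lemma~\ref{lem:nonexp} and \eqref{eq:avg} give, for $k\ge1$,
\[
\|\tav^{k+1}-z^{k+1}\|\le\|\tav^k-z^k\|+\|\tav^{k+1}-\tav^k\| .
\]
As $\|\tav^k-z^k\|\le\|r^k\|$, Lemma~\ref{lem:seq} gives $\tav^k-z^k\to0$.

Third, let $X_k=\min_{w\in\W}D_k(w)=D_k(\tb_\parallel^k)$. Here $A_1=I$, so $\delta_k=\gamma_{k-1}\|\lambda^{k-1}\|$ and $X_k\le\|r^k\|^2+\delta_k^2+\delta_k^2/(2\sigma\gamma_{k-1})$. Hence $\sum_k\gamma_kX_k<\infty$. At $w=\tb_\parallel^k$, both $\|\beta^k-w\|$ and $\|z^k-Tw\|$ are at most $\|r^k\|+\delta_k$, and $\|\beta_\parallel^k-w\|\le\delta_k$. Since $(\sigma-\omega)/2\ge\sigma/4$, \eqref{eq:onea} gives
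\[
X_{k+1}\le X_k+\frac{4G^2}\sigma\gamma_k+2G\gamma_k\delta_k+\gamma_k^2\|g^k\|^2-\gamma_k\langle g^k-\E_kg^k,\beta^k-\tb_\parallel^k\rangle .
\]
By \eqref{eq:summable}, the terms $2G\gamma_k\delta_k+\gamma_k^2\|g^k\|^2$ are summable. The final terms are martingale differences with almost surely summable conditional variances, so their series converges. Thus $X_k\to0$ and $\|\beta^k-\beta_\parallel^k\|\le\sqrt{2X_k}+\delta_k\to0$.

These three limits prove consensus and $\Gm(z^k)\to0$. By continuity of $\Gm$, cluster points are stationary.

For finite data, the graph of $\partial F$ is a finite union of convex polyhedra. Such multifunctions, and their inverses, are locally upper Lipschitz at every point \citep[Proposition~1]{robinson1981}. Hence there are $c,C$ with $\dist(\theta,(\partial F)^{-1}(0))\le C\|g\|$ whenever $g\in\partial F(\theta)$ and $\|g\|\le c$. Apply this with $g=\Gm(z^k)$ and $\theta=z^k-\mu g$. Finally, $z^{k+1}-z^k\to0$, so $z^k$ converges when the stationary set is finite.\qed

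\subsection{Proof of Proposition~\ref{prop:sharp}}
Choose $\theta^\circ\in(\ell,a\ell)$, so that $P''=-\kappa$ near $\theta^\circ$. Give each worker the observations $x=12\ell$, $y=12\ell(\theta^\circ+i)$ for $i\in\{-1,0,1\}$. The loss is $2\ell\sum_i|\theta-\theta^\circ-i|$. Its subgradients have modulus at least $2\ell$ away from $\theta^\circ$ and fill $[-2\ell,2\ell]$ at $\theta^\circ$. Since $P$ is $\ell$-Lipschitz, $\theta^\circ$ is the only stationary point.

Let $\mathcal C$ be the event that $z^k$ and all $\theta_m^k$ converge to $\theta^\circ$. We always have $|g_\Sigma^k|\le6\ell$. On $\mathcal C$, for large $k$, if all workers draw the same index $i\in\{-1,1\}$, then $g_\Sigma^k=-6\ell i$.

Put $r_k=\tav^k-z^k$ and $c=\sigma/\kappa-1\in(0,1)$. On $\mathcal C$, eventually $\Lambda^k=P'(z^k)$, and \eqref{eq:avg} gives $\sigma r_{k+1}=-\kappa(z^{k+1}-z^k)$. Equivalently, $r_k=-(\tav^{k+1}-\tav^k)-cr_{k+1}$. Iterating forward,
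\[
r_k=\sum_{j\ge0}(-c)^j\gamma_{k+j}\bigl(g_\Sigma^{k+j}+2\Lambda^{k+j}-\Lambda^{k+j-1}\bigr).
\]
For each $j$, the ratio $\gamma_{k+j}/\gamma_k$ is at most one and tends to one. By dominated convergence, the $\mathcal F_k$-measurable variable $Z_k=r_k/\gamma_k-P'(\theta^\circ)/(1+c)$ satisfies
\begin{equation}\label{eq:predict}
Z_k-\sum_{j\ge0}(-c)^jg_\Sigma^{k+j}\to0\qquad\text{on }\mathcal C .
\end{equation}
Choose an odd $L$ with $c^L/(1-c)\le1/4$, and note that $\sum_{j<L}(-c)^j\ge1/2$. Let $\mathcal A_k$ be the event that, in rounds $k,\ldots,k+L-1$, all workers draw $i=1$ if $Z_k\ge0$ and $i=-1$ otherwise. On $\mathcal C\cap\mathcal A_k$, for large $k$, the left side of \eqref{eq:predict} has modulus at least $3\ell/2$. But $\Pr(\mathcal A_k\mid\mathcal F_k)=3^{-ML}$. By the conditional Borel--Cantelli lemma, infinitely many of the events $\mathcal A_{nL}$ occur almost surely. Therefore $\Pr(\mathcal C)=0$.\qed

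\section{Proof of the oracle property}\label{app:oracle}
\subsection{Local moment bounds}
Let $w^\star\in\W$ correspond to $\theta^\star$, write $D_k=D_k(w^\star)$, and set
\[
R_k=\|\beta^k-w^\star\|^2+\|r^k\|^2+\|z_{S^c}^k\|_1 .
\]
Under Assumption~\ref{ass:stat}, $\nabla f_m(\theta^\star)=0$, and $f_m$ has a bounded Lipschitz Hessian equal to $J_m$ at $\theta^\star$. Since $\psi_{\tau,\eps}(u)=\psi_{\tau,0}(u)$ for $|u|>\eps$,
\begin{equation}\label{eq:linear}
\E_kg_\Sigma^k=\sum_m\alpha_mJ_m(\theta_m^k-\theta^\star)+O(R_k+\gamma_k).
\end{equation}
The function $f(\beta)+\sigma\|\beta-\beta_\parallel\|^2/8$ has a positive definite Hessian at $w^\star$. Indeed, both terms are convex, a null direction of the second lies in $\W$, and on $\W$ the first has Hessian $J$. We can therefore choose a bounded neighborhood $\mathcal U$ of $(w^\star,\theta^\star)$ on which
\[
f(\beta)-f(w^\star)+\frac\sigma8\|Av\|^2\ge c\|\beta-w^\star\|^2,\qquad
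|z_j|>a\ell\ \ (j\in S),\qquad\kappa|z_j|\le\frac\ell2\ \ (j\notin S).
\]
If $v^k\in\mathcal U$, then $\Lambda_S^k=0$ and $\langle\Lambda^k,z^k-\theta^\star\rangle\ge\ell\|z_{S^c}^k\|_1/2$. Also $\langle\E_kg^k,\beta^k-w^\star\rangle\ge f(\beta^k)-f(w^\star)-\eps_k/4$. So the bracket in \eqref{eq:onea}, at $w=w^\star$, has conditional mean at least $cR_k-\eps_k/4$. Moreover, $\delta_k=\gamma_{k-1}\|\lambda^{k-1}\|$ gives $\gamma_kD_k\le\gamma_kR_k+C\delta_k^2$. For large $k$ it follows that
\begin{equation}\label{eq:local}
\E_kD_{k+1}\le(1-c\gamma_k)D_k-c\gamma_kR_k+C\gamma_k^2\qquad\text{on }\{v^k\in\mathcal U\}.
\end{equation}
Fix a large $n$. Let $I_k$ be the indicator that $v^n,\ldots,v^k\in\mathcal U$, with $I_{n-1}=1$, and let $\mathcal E_n$ be the event that all $I_k=1$. The events $\mathcal E_n$ increase, and by Theorem~\ref{thm:as} they cover $\mathcal E$ up to a null set. It suffices to prove (i) and (ii) on each $\mathcal E_n$. Constants may now depend on $n$, and rounds $k\le n$ contribute $O(1)$ to all sums.

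By \eqref{eq:local}, $V_k=\E[D_kI_{k-1}]$ satisfies
\[
V_{k+1}\le(1-c\gamma_k)V_k-c\gamma_k\E[R_kI_k]+C\gamma_k^2 .
\]
Since $\gamma_k-\gamma_{k+1}=o(\gamma_k^2)$, induction gives $V_k=O(\gamma_k)$. This proves the first two bounds below. Dividing the recursion by $\gamma_k$ and summing by parts proves the third:
\begin{equation}\label{eq:moments}
\E[\|\lambda^k\|^2I_k]=O(1),\qquad\E[\|\beta^k-w^\star\|^2I_k]=O(\gamma_k),\qquad\sum_{k=n}^K\E[R_kI_k]=O(K^{1-\zeta}).
\end{equation}

\subsection{Support recovery}
On $\mathcal E_n$, no coordinate in $S$ vanishes after round $n$. Fix $j\notin S$, and write $\theta_k,z_k,\Lambda_k$ for the $j$th coordinates of $\tav^k,z^k,\Lambda^k$. Consider the rounds $K\le k<2K$ for large $K$. Put $\gamma=\gamma_K$ and $t=\gamma^{3/4}$. Bounded covariates and \eqref{eq:avg} give $|\theta_{k+1}-\theta_k|\le C\gamma$.

If $z_k>0$, then $\Lambda_k\ge\ell-\kappa z_k$, whereas $\Lambda_{k\pm1}\le\ell$. The second identity in \eqref{eq:avg} then gives $\theta_k\ge0$ and $\theta_{k+1}\le|z_{k+1}|+|z_k|$. The case $z_k<0$ is symmetric. Hence, when $I_k=1$,
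\begin{equation}\label{eq:wall}
z_k\ne0\quad\Longrightarrow\quad|\Lambda_k|\ge\ell/2\ \text{ and }\ |\theta_k|\le|z_k|+|z_{k+1}|+C\gamma .
\end{equation}
By \eqref{eq:moments} and Markov's inequality, the expected number of these rounds on $\mathcal E_n$ with $|z_k|+|z_{k+1}|>t$ is $O(K\gamma/t)=O(K\gamma^{1/4})$.

In the remaining rounds with $z_k\ne0$, we have $|\theta_k|\le2t$ and $|\Lambda_k|\ge\ell/2$. Such a multiplier moves $\theta_k$ quickly out of $[-2t,2t]$. To quantify this, let $X_k=t\Lambda_{k-1}\arctan(\theta_k/t)$, so that $|X_k|\le2\ell t$. Taylor's formula gives
\[
X_{k+1}-X_k=t(\Lambda_k-\Lambda_{k-1})\arctan(\theta_k/t)+\frac{\Lambda_k(\theta_{k+1}-\theta_k)}{1+\theta_k^2/t^2}+O(\gamma^2/t).
\]
By \eqref{eq:avg} and \eqref{eq:linear}, on $\{I_k=1\}$ we have $|\Lambda_k-\Lambda_{k-1}|\le\sigma\sqrt{R_k}$ and $\E_k(\theta_{k+1}-\theta_k)=-\gamma_k\{\Lambda_k+O(\sqrt{R_k}+\gamma)\}$. Since $\gamma\le t\le1$,
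\[
\frac{\gamma_k\Lambda_k^2}{1+\theta_k^2/t^2}\le X_k-\E_kX_{k+1}+C\bigl(t\sqrt{R_k}+\gamma^2/t\bigr).
\]
Multiply by $I_k$, take expectations, and sum. Because $I_k$ is nonincreasing, $\sum_kI_k(X_k-X_{k+1})$ telescopes to $O(t)$. By \eqref{eq:moments} and the Cauchy--Schwarz inequality, $\sum_k\E[\sqrt{R_k}I_k]=O(K\sqrt\gamma)$. Hence
\[
\sum_{k=K}^{2K-1}\E\Bigl[\frac{I_k\Lambda_k^2}{1+\theta_k^2/t^2}\Bigr]=O\Bigl(\frac t\gamma+\frac{Kt}{\sqrt\gamma}+\frac{K\gamma}t\Bigr)=O(K\gamma^{1/4}).
\]
By \eqref{eq:wall}, each remaining round with $z_k\ne0$ contributes at least $\ell^2/20$ inside the expectation. The expected number of rounds in $[K,2K)$ with $z_k\ne0$ on $\mathcal E_n$ is therefore $O(K^{1-\zeta/4})$. Summing over dyadic blocks and over $j\notin S$ proves (i).

\subsection{Efficiency}
All estimates in this subsection are on $\mathcal E_n$, and sums run over $k<K$. By \eqref{eq:moments}, $\sum_k(R_k+\gamma_k)=O_P(K^{1-\zeta})=o_P(\sqrt K)$. In particular, $\widehat z_{S^c}^K=O_P(K^{-\zeta})$.

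For $k>n$ we have $\Lambda_S^k=\Lambda_S^{k-1}=0$, so \eqref{eq:avg} gives $g_{\Sigma,S}^k=-(\tav^{k+1}-\tav^k)_S/\gamma_k$. Summation by parts around $\theta^\star$ and \eqref{eq:moments} yield
\[
\sum_kg_{\Sigma,S}^k=O_P\Bigl(\gamma_K^{-1/2}+\sum_k\gamma_k^{1/2}(\gamma_k^{-1}-\gamma_{k-1}^{-1})\Bigr)=O_P(K^{\zeta/2})=o_P(\sqrt K).
\]
Let $\xi^k=B^{-1}\sum_ix_i\{\tau-\ind(e_i<0)\}$, summed over the observations of round $k$. These vectors are i.i.d.\ with mean zero and covariance $\tau(1-\tau)\Omega/B$. The vector $g_\Sigma^k+\xi^k$ is bounded, and it vanishes unless some observation of round $k$ has $|e_i|\le C\sqrt{R_k}+\eps_k$. Hence $\E_k\|g_\Sigma^k+\xi^k\|^2\le C(\sqrt{R_k}+\gamma_k)$. By \eqref{eq:moments}, the martingale $\sum_{k\ge n}I_k(g_\Sigma^k+\xi^k-\E_kg_\Sigma^k)$ has second moment $o(K)$. Combining these facts with \eqref{eq:linear},
\[
\sum_k\sum_m\alpha_m[J_m(\theta_m^k-\theta^\star)]_S=\sum_k\xi_S^k+o_P(\sqrt K).
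\]
The multiplier update and \eqref{eq:moments} give $\sum_k(\theta_m^k-z^k)=u_m^{K-1}=O_P(1)$. We may therefore replace each $\theta_m^k$ by $z^k$. The left side becomes $KJ_{SS}(\widehat z_S^K-\theta_S^\star)+o_P(\sqrt K)$, which proves (ii).

\subsection{Global convergence}
Suppose $J-\kappa I$ is positive definite. Choose $\kappa'>\kappa$ and a radius $R>0$ such that $\sum_m\alpha_m\nabla^2f_m(\theta)\succeq\kappa'I$ for $\|\theta-\theta^\star\|\le R$. Let $\ell<\kappa'R/\sqrt p$ and $g\in\partial F(\theta)$. Inside the ball, $0\in\partial P(\theta^\star)$ and weak convexity give $\|g\|\ge(\kappa'-\kappa)\|\theta-\theta^\star\|$. Outside it, convexity of the loss gives $\|g\|\ge\kappa'R-\ell\sqrt p>0$.

Apply these bounds with $g=\Gm(z^k)$ and $\theta=z^k-\mu g$. Since $\Gm(z^k)\to0$ by Theorem~\ref{thm:as}, we get $z^k\to\theta^\star$ almost surely. The normal limit follows from \eqref{eq:bahadur} and the central limit theorem for $(\xi^k)$.\qed

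\begin{thebibliography}{99}\small

\bibitem[Arjevani et~al.(2023)]{arjevani2023}
Arjevani, Y., Carmon, Y., Duchi, J.C., Foster, D.J., Srebro, N., Woodworth, B., 2023. Lower bounds for non-convex stochastic optimization. Math. Program. 199, 165--214.

\bibitem[Barber and Sidky(2020)]{barber2020}
Barber, R.F., Sidky, E.Y., 2020. Convergence for nonconvex ADMM, with applications to CT imaging. arXiv:2006.07278.

\bibitem[Bertsekas and Tsitsiklis(2000)]{bertsekas2000}
Bertsekas, D.P., Tsitsiklis, J.N., 2000. Gradient convergence in gradient methods with errors. SIAM J. Optim. 10, 627--642.

\bibitem[Bian et~al.(2021)]{bian2021}
Bian, F., Liang, J., Zhang, X., 2021. A stochastic alternating direction method of multipliers for non-smooth and non-convex optimization. Inverse Problems 37, 075009.

\bibitem[Davis and Drusvyatskiy(2019)]{davis2019}
Davis, D., Drusvyatskiy, D., 2019. Stochastic model-based minimization of weakly convex functions. SIAM J. Optim. 29, 207--239.

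\bibitem[Davis et~al.(2024)]{davis2024}
Davis, D., Drusvyatskiy, D., Jiang, L., 2024. Asymptotic normality and optimality in nonsmooth stochastic approximation. Ann. Statist. 52, 1485--1508.

\bibitem[Duchi and Ruan(2021)]{duchi2021}
Duchi, J.C., Ruan, F., 2021. Asymptotic optimality in stochastic optimization. Ann. Statist. 49, 21--48.

\bibitem[Fan and Li(2001)]{fanli2001}
Fan, J., Li, R., 2001. Variable selection via nonconcave penalized likelihood and its oracle properties. J. Amer. Statist. Assoc. 96, 1348--1360.

\bibitem[Huang and Chen(2018)]{huangchen2018}
Huang, F., Chen, S., 2018. Mini-batch stochastic ADMMs for nonconvex nonsmooth optimization. arXiv:1802.03284.

\bibitem[Huang et~al.(2019)]{huang2019}
Huang, F., Chen, S., Huang, H., 2019. Faster stochastic alternating direction method of multipliers for nonconvex optimization. Proc. ICML.

\bibitem[Huang et~al.(2025)]{huang2025}
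Huang, R., Zhang, J., Alacaoglu, A., 2025. Stochastic smoothed primal-dual algorithms for nonconvex optimization with linear inequality constraints. arXiv:2504.07607.

\bibitem[Jin et~al.(2025)]{jin2025}
Jin, J., Deng, K., Wang, B., Wang, H., 2025. Stochastic ADMM with batch size adaptation for nonconvex nonsmooth optimization. arXiv:2505.06921.

\bibitem[Koenker and Bassett(1978)]{koenker1978}
Koenker, R., Bassett, G., 1978. Regression quantiles. Econometrica 46, 33--50.

\bibitem[Lee and Wright(2012)]{lee2012}
Lee, S., Wright, S.J., 2012. Manifold identification in dual averaging for regularized stochastic online learning. J. Mach. Learn. Res. 13, 1705--1744.

\bibitem[Liang and Wu(2026)]{liangwu2026}
Liang, R., Wu, X., 2026. Distributed stochastic smoothing ADMM for penalized quantile regression. arXiv:2608.09220.

\bibitem[Lin et~al.(2026)]{lin2026}
Lin, H., Yang, J., Chen, S., Ma, S., 2026. Fixed-parameter ADMM for nonconvex nonsmooth optimization. arXiv:2612.33172.

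\bibitem[Mirzaeifard et~al.(2023)]{mirzaeifard2024}
Mirzaeifard, R., Venkategowda, N.K.D., Gogineni, V.C., Werner, S., 2023. Smoothing ADMM for sparse-penalized quantile regression with non-convex penalties. arXiv:2309.03094.

\bibitem[Ouyang et~al.(2013)]{ouyang2013}
Ouyang, H., He, N., Tran, L., Gray, A., 2013. Stochastic alternating direction method of multipliers. Proc. ICML.

\bibitem[Polyak and Juditsky(1992)]{polyak1992}
Polyak, B.T., Juditsky, A.B., 1992. Acceleration of stochastic approximation by averaging. SIAM J. Control Optim. 30, 838--855.

\bibitem[Robinson(1981)]{robinson1981}
Robinson, S.M., 1981. Some continuity properties of polyhedral multifunctions. Math. Program. Study 14, 206--214.

\bibitem[Suzuki(2013)]{suzuki2013}
Suzuki, T., 2013. Dual averaging and proximal gradient descent for online alternating direction multiplier method. Proc. ICML.

\bibitem[Wu and Liu(2009)]{wuliu2009}
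Wu, Y., Liu, Y., 2009. Variable selection in quantile regression. Statist. Sinica 19, 801--817.

\bibitem[Yu et~al.(2017)]{yu2017}
Yu, L., Lin, N., Wang, L., 2017. A parallel algorithm for large-scale nonconvex penalized quantile regression. J. Comput. Graph. Statist. 26, 935--939.

\bibitem[Zhang(2010)]{zhang2010}
Zhang, C.-H., 2010. Nearly unbiased variable selection under minimax concave penalty. Ann. Statist. 38, 894--942.

\bibitem[Zhang and Luo(2020)]{zhangluo2020}
Zhang, J., Luo, Z.-Q., 2020. A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization. SIAM J. Optim. 30, 2272--2302.

\end{thebibliography}
\end{document}
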